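# The least total zigzagging of gradient methods for smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimal zigzagging direction of Neumaier, Kimiaei and Azmi reduces zigzagging one step at a time. This paper asks how little a method can zigzag over a whole run, measured by the sum of the turning angles of the polygon through all evaluation points. Let $f$ be convex with $L$-Lipschitz gradient and a minimizer within distance $R$ of the start. Let $\varepsilon$ be the required accuracy in $f$, and let $\kappa=LR^2/\varepsilon$ be large. The conjugate gradient method can turn through a total angle of order $\kappa^{1/4}$. We construct a nonmonotone method that, given $L$, $R$ and $\varepsilon$, turns through only $\mathcal O(\kappa^{2/11}\log\kappa)$. In dimension $n\ge\kappa$, every deterministic method must turn through $\Omega(\kappa^{2/11})$ in the worst case, however many evaluations it makes. Thus the optimal exponent is $2/11$.

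**Keywords** Convex optimization · zigzagging · conjugate gradients · total curvature · complexity

## 1 Introduction

We study the zigzagging of methods for the problem

$$\min\ f(x),\qquad x\in\mathbb R^n,$$

under the following assumptions:

(A1) The function $f$ is convex, and its gradient $g$ has Lipschitz constant $L$.

(A2) The minimum $f^*$ is attained in the closed ball $\Omega$ of radius $R$ about the starting point $x^0$.

Norms are Euclidean. A fixed preconditioner is covered by a linear change of variables. We call $x$ an **$\varepsilon$-solution** if $f(x)-f^*\le\varepsilon$, and put $\kappa:=LR^2/\varepsilon$.

A **method** is a deterministic rule that computes $x^{\ell+1}\neq x^\ell$ from $L,R,\varepsilon$ and the values and gradients at $x^0,\dots,x^\ell$. Let $\phi_\ell\in[0,\pi]$ be the angle between $x^\ell-x^{\ell-1}$ and $x^{\ell+1}-x^\ell$. The **total zigzagging** and the **length** of the run up to $x^N$ are

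$$Z_N:=\sum_{\ell=1}^{N-1}\phi_\ell,\qquad \Gamma_N:=\sum_{\ell=0}^{N-1}\|x^{\ell+1}-x^\ell\|.$$

Every evaluation point counts as a vertex. Otherwise a method could do all its work at trial points and then take a single step.

### 1.1 Related work

#### *1.1.1 Measures of zigzagging*

Neumaier, Kimiaei & Azmi [13] define the zigzagging strength of a direction $p$ as $\|p-p_{\rm old}\|^2$, with directions scaled to have the same directional derivative. Minimizing it in each step gives their conjugate gradient (CG) method.

Our $Z_N$ is the scale-free, cumulative counterpart of this measure. Up to a factor $\pi/2$, it is the sum of the distances between consecutive unit directions. We do not square the distances, since a sum of squares can be made arbitrarily small by rounding each corner with many short steps.

In geometry, $Z_N$ is the total curvature of a polygon, and inserting vertices never decreases it (Milnor [10]). Total curvature has been studied for the central path of linear programming [1,3]. For gradient methods there are bounds on the path length [4,9]. We know of no earlier work on the least total curvature that a gradient method can achieve.

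#### *1.1.2 Complexity of convex minimization*

In high dimension, the optimal number of evaluations has order $\kappa^{1/2}$ (Nemirovski & Yudin [11], Nesterov [12]). This gives the bound $Z_N=\mathcal O(\kappa^{1/2})$.

Our method builds on the level methods of Lemaréchal, Nemirovskii & Nesterov [8]. Its elementary step and its phases of gap reduction follow the accelerated version of Lan [7]. Our lower bound uses the resisting oracles of [11], local smoothing as in Guzmán & Nemirovski [5], and the classical link between concave envelopes and martingales [2]. The new ingredients are the sweeps of Section 3 and the martingale inequality of Section 4.

### 1.2 An overview of our results

**Theorem 1** *There are absolute constants $C_1,C_2,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$.*

*(i) For every $n$ and every $f$ satisfying (A1) and (A2), Algorithm 3 reaches an $\varepsilon$-solution $x^N$ with*

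$$Z_N\le C_1\kappa^{2/11}\log\kappa,\qquad N\le C_1\kappa^{6/11}\sqrt{\log\kappa}.$$

*(ii) For $n\ge\kappa$ and every method, there is an $f$ satisfying (A1) and (A2) such that every $\varepsilon$-solution $x^N$ of the run has*

$$Z_N\ge C_2\kappa^{2/11}.$$

*(iii) Statement (ii) also holds with its conclusion replaced by*

$$(1+Z_N)(1+\Gamma_N/R)\ge C_2\kappa^{1/4}.$$

The paper is organized as follows.

- Section 2 shows that stepwise minimal zigzagging can accumulate a total of order $\kappa^{1/4}$. By (iii), no method with path length $\mathcal O(R)$ has a better worst case in high dimension.
- Section 3 proves (i). The method runs repeatedly along a long, nearly straight track, where slight turns suffice to explore new directions.
- Section 4 proves (ii) and (iii).

All constants hidden in $\mathcal O(\cdot)$ are absolute.

## 2 The total zigzagging of minimal zigzagging directions

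With exact line searches and no restarts, the directions of [13] are

$$p^\ell=p^{\ell-1}-\nu g^\ell/\|g^\ell\|^2,\qquad p^{-1}=0,\tag{1}$$

where $g^\ell=g(x^\ell)$ and $\nu>0$. On strictly convex quadratics this is the method of Hestenes & Stiefel [6].

**Theorem 2** *For $\kappa=64M^2$ with a positive integer $M$, there is a quadratic satisfying (A1) and (A2) on which the iterates of (1) have $Z_N\ge\kappa^{1/4}/\sqrt8-1$ at their first $\varepsilon$-solution.*

*Proof* Following [12], take $n=2M-1$, start at the origin, and let

$$f(x)=\frac L8\Big((1-x_1)^2+\sum_{i=1}^{n-1}(x_i-x_{i+1})^2+x_n^2\Big).$$

Put $R^2=2M$ and $\varepsilon=L/(32M)$. The iterate $x^\ell$ minimizes $f$ over the first $\ell$ coordinates, so its entries are $(1-i/(\ell+1))_+$. Hence (A2) holds, $f^*=L/(16M)$, and

$$f(x^\ell)=\frac{L}{8(\ell+1)},\qquad \|g^\ell\|=\frac{L}{4(\ell+1)}\qquad(\ell<n).$$

The first $\varepsilon$-solution therefore has index at least $M$. Since $g^\ell\perp p^{\ell-1}$, formula (1) gives

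$$\sin^2\phi_\ell=\frac{\|p^\ell-p^{\ell-1}\|^2}{\|p^\ell\|^2}=\frac{\|g^\ell\|^{-2}}{\sum_{j\le\ell}\|g^j\|^{-2}}\ge\frac1{\ell+1}.$$

Thus $Z_N\ge(M-1)/\sqrt M\ge\sqrt M-1$. □

## 3 A method with nearly least total zigzagging

### 3.1 Cuts and centres

The method works in phases. A phase has a fixed **anchor** $a\in\Omega$, a number $\Delta>0$, and a **level** $\lambda=f(a)-\Delta$. It maintains a closed convex set $Q$, initially $\Omega$. The **centre** $c$ is the point of $Q$ closest to $a$.

To **cut at $y$** means to evaluate $f(y)$ and $g(y)$, intersect $Q$ with

$$\{x\mid f(y)+g(y)^T(x-y)\le\lambda\},$$

and update $c$. If $Q$ becomes empty, then $f^*>\lambda$ and the phase ends at once.

The sets $Q$ are nested. Hence a centre $c'$ computed after $c$ satisfies $(c'-c)^T(c-a)\ge0$, and so

$$\|c'-c\|^2\le\|c'-a\|^2-\|c-a\|^2.\tag{2}$$

### 3.2 Crossing a window

The first routine travels almost straight from $v$ to $v'$. On the way it computes a point near their midpoint with an improved bound on the function value.

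**Algorithm 1** `CROSS`

**Input:** points $v,v'$, a number $0<\tau\le1/3$, an integer $q\ge1$.

1. Put $\sigma=2\tau/(1+\tau)$, $z_0=v$ and $c_0=c$. Write $A_i=(1-\sigma)q+i$ and $w_i=(1-\sigma)v'+\sigma c_i$.
2. For $i=1,\dots,q$, cut at $y_i=(A_{i-1}z_{i-1}+w_{i-1})/A_i$, call the new centre $c_i$, and put $z_i=(A_{i-1}z_{i-1}+w_i)/A_i$.
3. Return $z_q$.

The vertices of the path are $v,y_1,\dots,y_q,v'$.

**Lemma 1** *Let $\gamma_i=\|c_i-c_{i-1}\|$, $\bar c=q^{-1}\sum_{i=1}^qc_i$ and $d=v'-v$. Then*

$$z_q=(1-\tau)\frac{v+v'}2+\tau\bar c,\tag{3}$$

$$f(z_q)\le(1-\tau)\frac{f(v)+f(v')}2+\tau\lambda+\frac{2L\tau^2}{q^2}\sum_i\gamma_i^2.\tag{4}$$

*Suppose also that $v,v'$ and the centres are within $2D$ of $a$, and that $\tau D/\|d\|$ is below a suitable absolute constant. Then the angles between consecutive members of the list*

$$d,\quad y_1-v,\quad y_2-y_1,\quad\dots,\quad v'-y_q,\quad d$$

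*sum to $\mathcal O\big(\tau(D+\sum_i\gamma_i)/\|d\|\big)$.*

*Proof* We have $A_qz_q=A_0(v+v')+\sigma q\bar c$, with $A_0/A_q=(1-\tau)/2$ and $\sigma q/A_q=\tau$. This is (3).

The linearization of $f$ at $y_i$ lies below $f$ and is at most $\lambda$ at $c_i$. Since $z_i-y_i=\sigma(c_i-c_{i-1})/A_i$, (A1) gives

$$A_if(z_i)\le A_{i-1}f(z_{i-1})+(1-\sigma)f(v')+\sigma\lambda+\frac{L\sigma^2\gamma_i^2}{2A_i}.$$

Summing and using $\sigma^2/(2A_0A_q)=\tau^2/((1-\tau)q^2)$ proves (4).

For the angles, note that $q/2\le A_i\le2q$, and put

$$b_i:=\frac{A_i}{A_0}(w_i-z_i)=w_i-v+\frac1{A_0}\sum_{j=1}^i(w_i-w_j).$$

Then $b_i=d+\mathcal O(\tau D)$ and $b_i-b_{i-1}=(A_{i-1}/A_0)(w_i-w_{i-1})$. The steps of the path are positive multiples of

$$p_0=b_0,\qquad p_i=b_i+\frac{A_{i+1}}{A_0}(w_i-w_{i-1})\quad(0<i<q),\qquad p_q=2(v'-y_q).$$

Each of these equals $d+\mathcal O(\tau D)$, the last one by (3). In particular, each has norm at least $\|d\|/2$. Moreover, $\|p_i-p_{i-1}\|=\mathcal O(\tau(\gamma_i+\gamma_{i-1}))$ for $0<i<q$, where $\gamma_0:=0$. The claim follows because the angle between nonzero vectors $p,p'$ is at most $\pi\|p-p'\|/\|p\|$. □

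The same angle estimate applies to the executed part of an interrupted call.

### 3.3 Sweeping a segment

Suppose that $b\in\Omega$ and $f(b)\le f(a)$. The next routine moves a row of points, initially along $[a,b]$, towards the centre.

**Algorithm 2** `SWEEP`

**Input:** the point $b$. Write $r=\|b-a\|$, $u=(b-a)/r$, and $D=\|c-a\|$ for the current centre $c$.

**Requirements:** $R/(16\kappa^2)\le r\le D/8$ and $\varepsilon/2\le\Delta\le LR^2/4$.

1. Put $\theta=4r/D$ and
$$K=\big\lceil(LrD/\Delta)^{2/11}+\log^2\kappa\big\rceil,\qquad W=\big\lceil3\sqrt{K\log\kappa}\big\rceil,\qquad q=\lceil32K^{3/2}\rceil.$$
Put $h=r/(2W+2)$ and define $\tau$ by $(1-\tau)^K=1-\theta$.
2. Put $v_{0,i}=(a+b)/2+ihu$ for $i\in\mathbb Z$.
3. For $k=1,\dots,K$, define the row $v_{k,i}$, $i\in k/2+\mathbb Z$, as follows.
   - For $|i|\le W$, in increasing order of $i$, let $v_{k,i}$ be the output of `CROSS` for $v_{k-1,i-1/2}$, $v_{k-1,i+1/2}$, $\tau$ and $q$.
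   - For $|i|>W$, apply formula (3) to these two neighbours, with $\bar c$ the centre at the start of the row. No evaluation is made.
4. Return the mean $z$ of the $v_{K,i}$ with $|i|\le W/2$.

**Interruption:** stop as soon as $Q$ is empty or $\|c-a\|>2D$.

Only finitely many of the $v_{k,i}$ are actually needed.

**Lemma 2** *For $\kappa\ge\kappa_0$, `SWEEP` has total zigzagging $\mathcal O(K\log\kappa)$ and makes $\mathcal O(K^3\sqrt{\log\kappa})$ evaluations. If it is not interrupted, then*

$$z\in\Omega,\qquad\|z-a\|\ge2r,\qquad f(z)\le f(a)-\theta\Delta/2.\tag{5}$$

*Proof* Since $\theta\le1/2$, we have $\tau\le2\theta/K$. Together with $K\ge\log^2\kappa$, this gives

$$\tau D\le\frac{8r}K,\qquad\frac{\tau D}h\le\frac{32W}K=\mathcal O(K^{-1/4}).\tag{6}$$

By (2), the movements $\gamma$ of the centre before any interruption satisfy

$$\sum\gamma^2\le4D^2.\tag{7}$$

*Position of the rows.* Let $\bar c_{k,i}$ be the vector $\bar c$ used for $v_{k,i}$. Let $\xi_j$ be a sum of $j$ independent fair steps $\pm1/2$. Iterating (3) gives

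$$v_{k,i}=(1-\tau)^kv_{0,i}+\tau\sum_{j=0}^{k-1}(1-\tau)^j\,\mathbb E\,\bar c_{k-j,\,i+\xi_j}.\tag{8}$$

For $|i|\le W+1$, this is a convex combination of centres and a point of $[a,b]$. It therefore lies in $\Omega$ and within $2D$ of $a$.

Averaging (8) gives $z=(1-\theta)(a+b)/2+\theta\tilde c$, where $\tilde c$ is a convex combination of centres. All these centres lie in the set $Q$ at the start of the call, so $\|\tilde c-a\|\ge D$. Hence $z\in\Omega$ and $\|z-a\|\ge\theta D-r/2\ge2r$.

*Straightness of the rows.* Let $o_k$ be the diameter of the set of centres during row $k$, including the initial one. By (2), $\sum_ko_k^2\le4D^2$.

Let $\beta_j$ be the distribution of $\xi_j$, and let $\nabla$ denote the difference operator in $i$. By unimodality,

$$\|\nabla\beta_j\|_1=2\max\beta_j\le2/\sqrt{j+1}.$$

Since $\nabla^2\beta_j=\nabla\beta_{\lfloor j/2\rfloor}*\nabla\beta_{\lceil j/2\rceil}$, we also have $\|\nabla^2\beta_j\|_1\le8/(j+1)$. Both differenced kernels sum to zero. Thus (8) and the Cauchy–Schwarz inequality yield

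$$\|\nabla v_{k,i}-(1-\tau)^khu\|\le2\tau\sum_{j<k}\frac{o_{k-j}}{\sqrt{j+1}}=\mathcal O\big(\tau D\sqrt{\log K}\big),$$

$$\|\nabla^2v_{k,i}\|\le8\tau\sum_{j<k}\frac{o_{k-j}}{j+1}=\mathcal O(\tau D).$$

By (6), for large $\kappa_0$ every edge of a completed row has length at least $h/4$. Adjacent edges make an angle $\mathcal O(\tau D/h)$, and the hypotheses of Lemma 1 hold.

*Zigzagging.* There are $\mathcal O(KW)$ windows, hence $\mathcal O(KWq)=\mathcal O(K^3\sqrt{\log\kappa})$ evaluations. By (7), $\sum\gamma=\mathcal O(D\sqrt{KWq})$. Passing from one row to the next costs at most $2\pi$. By Lemma 1 and (6), the total zigzagging is

$$\mathcal O\Big(K+\frac WK\big(KW+\sqrt{KWq}\big)\Big)=\mathcal O(K\log\kappa).$$

*Function value.* Start a random walk uniformly on the nodes of row $K$ with $|i|\le W/2$. At each step, go down one row and change $i$ by $\pm1/2$ with equal probability. Stop in row $0$ or when $|i|>W$.

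There are at least $W$ starting nodes, so each node is visited with probability at most $1/W$. By Hoeffding's maximal inequality, the walk stops before row $0$ with probability at most $2e^{-W^2/(2K)}\le2\kappa^{-4}$.

We have $f-\lambda\le\Delta$ on $[a,b]$, and $f-\lambda\le2LR^2+\Delta\le3LR^2$ on $\Omega$. Convexity, (4) applied along the walk, and (7) give

$$f(z)-\lambda\le(1-\theta)\Delta+\frac{6LR^2}{\kappa^4}+\frac{8L\tau^2D^2}{Wq^2}.$$

The requirements and $D\le2R$ imply $\theta\Delta\ge LR^2/(16\kappa^3)$. So the second term is at most $\theta\Delta/4$ for large $\kappa_0$. By (6), the third term is at most $Lr^2/K^{11/2}\le r\Delta/D=\theta\Delta/4$. This proves (5). □

### 3.4 The complete method and its complexity

**Algorithm 3** `LTZ`, low total zigzagging

1. Put $a=x^0$ and $\underline f=f(x^0)-LR^2/2$.
2. If $f(a)-\underline f\le\varepsilon$, return $a$. Otherwise start a phase with $\Delta=(f(a)-\underline f)/2$. Whenever $Q$ becomes empty, put $\underline f=\lambda$ and repeat step 2.
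3. Cut at $a$. Put $b=a+t(c-a)$ with $t=\Delta/(2LR^2)$.
4. Call `SWEEP`. If it is interrupted because $\|c-a\|>2D$, repeat step 4 with the same $b$ and the current $Q$.
5. If the completed call had $r>D/16$, put $a=z$, evaluate $f(a)$, and go to step 2. Otherwise let $b$ be the point of $[a,z]$ at distance $2r$ from $a$, and go to step 4.

*Proof of Theorem 1(i)* Throughout, $\underline f\le f^*$ and $a\in\Omega$, so the returned point is an $\varepsilon$-solution. A phase ending with empty $Q$ halves the gap $f(a)-\underline f$. A phase ending in step 5 has $\theta>1/4$, so by (5) it multiplies the gap by at most $15/16$. Hence there are $\mathcal O(\log\kappa)$ phases, each with $\varepsilon/2<\Delta\le LR^2/4$.

In step 3 we have $1/(4\kappa)\le t\le1/8$ and $g(a)^T(c-a)\le-\Delta$. Therefore

$$f(b)\le f(a)-t\Delta+2Lt^2R^2=f(a).$$

Since $\|g(a)\|\le2LR$, we have $D\ge tR$. Thus $r=tD$ meets the requirements of `SWEEP`. By (5), steps 4 and 5 preserve these requirements and the inequality $f(b)\le f(a)$.

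Within a phase, each further call at least doubles $rD$, which stays in $[R^2/(64\kappa^3),R^2/2]$. A phase therefore has $\mathcal O(\log\kappa)$ calls. Summing geometric series, first within each phase and then over the phases, gives

$$\sum_{\rm calls}K=\mathcal O(\kappa^{2/11}+\log^4\kappa)=\mathcal O(\kappa^{2/11}).$$

Hence also $\sum K^3=\mathcal O(\kappa^{6/11})$. Each call and each phase adds only $\mathcal O(1)$ connecting vertices, so Lemma 2 completes the proof. □

If $f$ is also $\mu$-strongly convex with known $\mu$, a run with $\varepsilon\le\mu R^2/8$ ends within $R/2$ of the minimizer. Restarting then gives linear convergence, with zigzagging $\mathcal O((L/\mu)^{2/11}\log(2L/\mu))$ for each halving of $R$.

## 4 A lower bound for all methods

After translating and scaling the variables, we may assume $x^0=0$ and $R=1$. We write $B(\rho)$ for the closed ball of radius $\rho$ about $0$, and fix $0<\delta\le1/4$.

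The hard function reveals one new direction in each stage of the run. To keep later directions hidden, it must be lowered where the method has been. The main task is to show that convexity forces only a small total lowering.

### 4.1 Stages

Call a vertex **inner** if it lies in $B(3)$. Stage 1 starts at $\ell_1=0$, with an arbitrary unit vector $e_1$. Stage $j+1$ starts at the first inner vertex $x^{\ell_{j+1}}$ after $x^{\ell_j}$ with $e_j^Tx^{\ell_{j+1}}>\delta$. At that moment we choose a unit vector $e_{j+1}$ orthogonal to

- the vectors $e_1,\dots,e_j$,
- this vertex and its predecessor,
- a maximal $\delta$-separated subset of the inner vertices so far.

Section 4.4 verifies that the dimension permits this choice. Let $S_j$ be the set of inner vertices of stage $j$. Then

$$e_j^Tx\le\delta\quad\text{and}\quad|e_i^Tx|\le\delta\qquad\text{for }x\in S_j,\ i>j.\tag{9}$$

For a completed stage $j\ge2$, let $\Phi_j=\sum_{\ell_j\le\ell<\ell_{j+1}}\phi_\ell$, and let $G_j$ be the length of the path from $x^{\ell_j}$ to $x^{\ell_{j+1}}$. The step arriving at $x^{\ell_j}$ is orthogonal to $e_j$. So every unit direction on this part of the path has $e_j$-component at most $\Phi_j$. Since $e_j^Tx^{\ell_j}=0$, we get

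$$\delta<\Phi_jG_j.\tag{10}$$

**Lemma 3** *Suppose that $2Z_N+1\le K$ and that $m$ stages have started by index $N$.*

*(i) Apart from at most $K$ exceptions, the completed stages form at most $K$ blocks of consecutive stages with the following properties. All steps of a block make an angle at most $1/2$ with some unit vector $u$. With $s_j=u^Tx^{\ell_j}$ and $h_j=s_{j+1}-s_j>0$,*

$$\sum_{j\in\rm block}1/h_j\le1/\delta.\tag{11}$$

*(ii) We have $m\le4K/\sqrt\delta$, and a $\delta$-separated set of inner vertices has at most $13K/\delta$ elements.*

*Proof* (i) Declare stage 1 exceptional. Add stages to a block while the sum of their $\Phi_j$ is at most $1/2$. Declare the next stage exceptional and begin a new block. Each exception after the first uses up an angle greater than $1/2$, which gives the counts.

Let $u$ be the first unit direction of a block. Then $h_j\ge G_j/2$, so (10) gives $1/h_j\le2\Phi_j/\delta$. Summing proves (11).

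(ii) In each block $\sum h_j\le6$. By (11) and the Cauchy–Schwarz inequality, a block has at most $\sqrt{6/\delta}$ stages. Hence $m\le1+K+K\sqrt{6/\delta}\le4K/\sqrt\delta$.

In the same way, the whole path splits into at most $K$ pieces, each turning by at most $1/2$. On a piece with first direction $u$, we have $\|x-x'\|\le2|u^T(x-x')|$. So a piece contains at most $1+12/\delta$ inner vertices that are $\delta$-separated. □

### 4.2 A martingale inequality

The next lemma says that a bounded martingale cannot follow the path backwards through many of its stages.

**Lemma 4** *In the setting of Lemma 3, let $X_m,X_{m-1},\dots,X_1$, in this order, be a martingale taking finitely many values in $B(5)$. Then*

$$\sum_{j<m}\mathbb P(X_j\in S_j)\le6K+4\sqrt{10K/\delta}.$$

*Proof* Primes denote an independent copy of the martingale. By Jensen's inequality, $E_j:=\mathbb E\|X_j-X_j'\|$ is nondecreasing as $j$ decreases, and $0\le E_j\le10$. For a block $j_-\le j\le j_+$, put $H=E_{j_-}-E_{j_++1}$. We show that

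$$\sum_{j=j_-}^{j_+}\mathbb P(X_j\in S_j)\le5+4\sqrt{H/\delta}.\tag{12}$$

The numbers $H$ of the blocks sum to at most $10$, and each exceptional stage contributes at most $1$. So (12) and the Cauchy–Schwarz inequality prove the lemma.

*Step 1: the point of entry.* Let $J$ be the largest index of the block with $X_J\in S_J$, and put $Y=X_J$. If there is no such index, put $Y=X_{j_-}$. Events that mention $J$ include its existence. Define

$$\Lambda(y):=\mathbb E\|X_{j_-}-y\|-\mathbb E\|Y-y\|.$$

As $Y$ is the martingale at a stopping time, Jensen's inequality gives $\Lambda\ge0$. It also gives $\mathbb E\|X_{j_-}-Y'\|\le E_{j_-}$ and $\mathbb E\|Y-Y'\|\ge E_{j_++1}$. Hence

$$\mathbb E\Lambda(Y')\le H.\tag{13}$$

*Step 2: passing a vertex.* Let $j<i$ be indices of the block and let $y\in S_i$. Let $\mathcal A_y$ be the event that $J$ exists and $u^TY\ge u^Ty$. We claim that

$$\Lambda(y)\ge(u^Ty-s_{j+1})\,\mathbb P(\mathcal A_y,\ X_j\in S_j).\tag{14}$$

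Put $v=(Y-y)/\|Y-y\|$, with $v=0$ if $Y=y$. The random function $\chi(x)=\|x-y\|-v^T(x-y)$ is convex and nonnegative. Optional stopping gives $\Lambda(y)=\mathbb E\chi(X_{j_-})$.

On $\mathcal A_y$ we have $J\ge i>j$. So this event, and the value of $v$ on it, are known when the martingale reaches index $j$. Jensen's inequality now gives

$$\Lambda(y)\ge\mathbb E[\mathbf 1_{\mathcal A_y}\chi(X_j)].$$

If $\mathcal A_y$ occurs and $X_j\in S_j$, then $y-X_j$ and $Y-y$ are sums of steps of the block. Their inner product is therefore nonnegative. Hence $\chi(X_j)\ge\|X_j-y\|\ge u^Ty-s_{j+1}$, which proves (14).

*Step 3: summation.* Put $t_j=\mathbb P(J\le j)$ and $\pi_j=\mathbb P(J>j,\ X_j\in S_j)$. Then $t_j+\pi_j\le t_{j_+}$, and the left side of (12) is at most $1+\sum_j\pi_j$.

The vertices of the block are strictly ordered by $u^Tx$. For $0<t\le t_{j_+}$, let $y(t)$ be the $t$-quantile of the point of entry, defined by

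$$\mathbb P(J\text{ exists},\ u^TY<u^Ty(t))<t\le\mathbb P(J\text{ exists},\ u^TY\le u^Ty(t)).$$

By (13), $\int\Lambda(y(t))\,dt\le H$. If $t>t_j$, then $y(t)$ belongs to a stage after $j$. Moreover, the probability that $J>j$ while $\mathcal A_{y(t)}$ fails is less than $t-t_j$. Thus (14) yields

$$\Lambda(y(t))\ge\frac{\pi_j}2\big(u^Ty(t)-s_{j+1}\big)\qquad\text{for }t\in I_j:=\Big(t_j+\frac{\pi_j}4,\ t_j+\frac{\pi_j}2\Big).\tag{15}$$

Let $k(t)$ be the number of intervals $I_j$ containing $t$. If $k=k(t)\ge1$, let $j_1<\dots<j_k$ be their indices. Then

$$\pi_{j_l}<4(t-t_{j_l})\le4(t-t_{j_1})<2\pi_{j_1},$$

$$u^Ty(t)-s_{j_1+1}\ge s_{j_k+1}-s_{j_1+1}\ge\sum_{l=2}^kh_{j_l}.$$

So (15) with $j=j_1$ gives $\sum_{l\ge2}h_{j_l}\pi_{j_l}\le4\Lambda(y(t))$. By the Cauchy–Schwarz inequality,

$$(k(t)-1)_+\le\big(4\Lambda(y(t))\big)^{1/2}\Big(\sum_{j:\,t\in I_j}\frac1{h_j\pi_j}\Big)^{1/2}.$$

We integrate and apply the Cauchy–Schwarz inequality once more. Since $|I_j|=\pi_j/4$, (11) gives

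$$\int(k(t)-1)_+\,dt\le(4H)^{1/2}\Big(\sum_j\frac1{4h_j}\Big)^{1/2}\le\sqrt{H/\delta}.$$

Finally, $\sum_j\pi_j=4\int k(t)\,dt\le4+4\sqrt{H/\delta}$. This proves (12). □

### 4.3 The hard function

Put $V_1=0$. Once stage $j$ is completed, let $V_{j+1}$ be the least concave majorant of $V_j+10\delta\,\mathbf 1_{S_j}$ on $B(5)$. Equivalently,

$$V_{j+1}(x)=\sup\ \mathbb E\big[V_j(X)+10\delta\,\mathbf 1_{S_j}(X)\big],$$

where the supremum is over finitely valued random points $X\in B(5)$ with mean $x$. Composing nearly optimal choices shows that

$$0\le V_1\le\dots\le V_m\le10\delta\,\sup\sum_{j<m}\mathbb P(X_j\in S_j),\tag{16}$$

with the supremum taken over the martingales of Lemma 4.

Suppose that $V_j\le1$. By concavity, $V_1,\dots,V_j$ are then 1-Lipschitz on $B(4)$. Define there

$$P_i(x):=-V_i(x)-e_i^Tx,\qquad F_j(x):=\max\{2\|x\|-2,\ P_1(x),\dots,P_j(x)\}.$$

Since $P_i(x)\le\|x\|$, we have $F_j(x)=2\|x\|-2$ for $\|x\|\ge2$. Extended by this formula, $F_j$ is convex and 2-Lipschitz on $\mathbb R^n$.

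During stage $j$, we answer the method with the value and gradient of the Moreau envelope

$$f_j(x):=\min_y\Big(F_j(y)+\frac{\|y-x\|^2}{2\delta}\Big).$$

This function is convex, has a $(1/\delta)$-Lipschitz gradient, and has the same minimum and minimizers as $F_j$. It satisfies $f_j\ge F_j-2\delta$. The minimizing $y$ is within $2\delta$ of $x$, and the gradient is $(x-y)/\delta$.

**Lemma 5** *Suppose that the answered vertices form $m<\infty$ stages and that $V_m\le1$. Then all answers agree with $f=f_m$, and $f$ satisfies (A1) and (A2) with $L=1/\delta$ and $R=1$. Moreover,*

$$f^*\le-\frac1{2\sqrt m},\qquad f(x)\ge-\sup V_m-3\delta\quad\text{at every answered vertex }x.\tag{17}$$

*Proof* Let $x\in S_j$ and $i>j$. By (9),

$$P_i(x)\le-V_{j+1}(x)+\delta\le-V_j(x)-9\delta\le P_j(x)-8\delta.$$

Both pieces are 2-Lipschitz, so $P_i\le P_j$ within distance $2\delta$ of $x$. Hence $F_m=F_j$ there. Near a vertex that is not inner, both functions equal $2\|\cdot\|-2$. So all answers agree with $f_m$.

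The point $(e_1+\dots+e_m)/(2\sqrt m)$ has norm $1/2$, and $F_m\le-1/(2\sqrt m)$ there. Since $F_m(x)\ge2\|x\|-2$, the minimum is attained in $B(1)$.

Finally, $f(x)\ge P_j(x)-2\delta\ge-V_j(x)-3\delta$ for $x\in S_j$, and $f>0$ outside $B(3)$. □

### 4.4 Proof of the lower bounds

Multiplying $f$ by a constant scales $L$ and $\varepsilon$ together. It therefore suffices to treat $L=1/\delta$ and an $\varepsilon$ with $1/(\delta\varepsilon)=\kappa$.

*Proof of Theorem 1(ii)* Define the real number $K$ by $\kappa=12800\cdot1600^4K^{11/2}$. For large $\kappa_0$ we have $K\ge2$. Put

$$\delta=(1600K)^{-4},\qquad\varepsilon=200\sqrt{K\delta}=\frac1{12800K^{3/2}}.$$

Answer each vertex $x^N$ as above, for as long as $2Z_N+1\le K$.

Whenever a stage $m$ starts, Lemma 3 applies to the path so far. Thus $e_m$ must be orthogonal to at most

$$13K/\delta+4K/\sqrt\delta+2<\kappa\le n$$

vectors, and so it exists. By (16) and Lemma 4,

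$$V_m\le10\delta\big(6K+4\sqrt{10K/\delta}\big)\le190\sqrt{K\delta}<1.$$

Hence the construction is well defined. It has at most $4K/\sqrt\delta$ stages, even if infinitely many vertices are answered.

By (17), $f^*\le-\delta^{1/4}/(4\sqrt K)=-2\varepsilon$, whereas $f>-\varepsilon$ at every answered vertex. No answered vertex is an $\varepsilon$-solution. Every $\varepsilon$-solution of the run on $f$ therefore has $Z_N>(K-1)/2\ge K/4$. □

*Proof of Theorem 1(iii)* Define $T\ge1$ by $\kappa=1920\cdot240^4T^4$, and put

$$\delta=240^{-4}T^{-3},\qquad\varepsilon=30\sqrt{T\delta}=\frac1{1920T}.$$

Answer for as long as $(1+Z_N)(1+\Gamma_N)\le T$. By (10) and the Cauchy–Schwarz inequality,

$$m\le2+\sqrt{T/\delta}\le3\sqrt{T/\delta}.$$

A $\delta$-separated set of vertices has at most $1+\Gamma_N/\delta\le T/\delta$ elements, so $n\ge\kappa$ again suffices. By (16), $V_m\le10\delta(m-1)\le\varepsilon-10\delta<1$. Now (17) gives $f^*\le-2\varepsilon$ and $f>-\varepsilon$ at all answered vertices. Hence every $\varepsilon$-solution has $(1+Z_N)(1+\Gamma_N)>T$. □

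## 5 Conclusion

For smooth convex minimization in dimension $n\ge\kappa$, with $\kappa$ large, the least worst-case total zigzagging of a deterministic method is $\kappa^{2/11}$, up to a factor $\mathcal O(\log\kappa)$. Minimizing the zigzagging strength step by step does not attain this order. Any method that improves on the exponent $1/4$ must, in the worst case, travel much farther than $R$.

Algorithm 3 is a theoretical construction. It is not monotone, stores all cuts of a phase, and has large constants. It remains open whether the logarithmic factor can be removed, and what the optimal exponents are for randomized methods and for descent methods.
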